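\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}

\title{How Deep a Sparse Network Can Be:\\The Roles of Fan-In and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many layers a signal can cross in a randomly initialized ReLU network of width $n$ in which each neuron has only $k$ inputs. Standard sparse initializations preserve the mean squared size of activations. We find the depth at which the actual size stops following this mean. For Gaussian weights, it is of order $\log n$ if $k\le4$, $n^{\theta}$ with $\theta\approx0.45$ if $k=5$, $n/\log n$ if $k=6$, and $n$ if $k\ge7$. The upper bounds hold for every wiring and every assignment of variances to the weights, and random wirings attain them. The same results hold for directional derivatives and, with two explicit thresholds, for any symmetric weight distribution with eight moments. Above the second threshold we obtain the exact log-normal law of the output length. In particular, seven inputs per neuron support the same order of depth as full connectivity, and the number of weights needed for stable propagation through $L$ layers is $\Theta(L^2)$, whereas dense layers need $\Omega(L^3)$.
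\end{abstract}

\section{Introduction}

Many networks are sparse before training begins. Their connections may come from random pruning \cite{mocanu}, from an expander graph \cite{prabhu}, or from a fixed allowance of inputs per neuron dictated by hardware \cite{lasby,umuroglu}. The usual way to initialize them is to apply the rule of He et al.~\cite{he} to the connections that remain, so that a neuron with $k$ inputs receives weights of variance $2/k$ \cite{evci}. This keeps the expected squared length of the activations constant, whatever the value of $k$.

The expectation can be far from the typical value. In a dense ReLU net of width $n$, the two agree up to depth of order $n$ and then separate \cite{haninnica,haninrolnick}. Since width and fan-in coincide in a dense layer, this result leaves two questions open for sparse nets:
\begin{itemize}
\item[\textbf{(Q1)}] How small can the fan-in be if individual neurons are to keep their predicted size at large depth, when width is unlimited?
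\item[\textbf{(Q2)}] Given the width and the fan-in, what is the greatest depth at which some wiring keeps the length of the signal near its predicted value?
\end{itemize}
We answer both for independent symmetric weights and zero biases, at every fixed fan-in except one boundary value. Our findings are as follows.
\begin{itemize}
\item \textbf{There is a critical fan-in, and it is a small constant.} It is about $4.15$ for Gaussian weights, about $3.08$ for uniform weights, and $2$ for random signs. Below it, each neuron is typically exponentially smaller than predicted, however the net is wired and however wide it is.
\item \textbf{The attainable depth has four regimes.} As the fan-in grows, it passes from $\log n$ to a fractional power of $n$, then to $n/\log n$, and then to $n$. In each regime a random wiring is optimal up to a constant factor.
\item \textbf{At small fan-in, normalization does not repair a random wiring.} When the depth limit is reached, a single neuron acquires a constant share of the squared length of its layer. Rescaling layers does not change this share.
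\item \textbf{At moderate fan-in, a sparse net fluctuates like a dense net of comparable width.} We compute the conversion factor exactly. For Gaussian weights and a fixed number of weights per layer, the best fan-in for a random wiring is $12$.
\end{itemize}
All of these statements concern the network at initialization. We make no claim about the later course of training.

\section{Related Work}

For dense ReLU nets, Hanin and Rolnick \cite{haninrolnick} used the sign symmetry of the weights to show that squared activation lengths form a martingale, with second moment exponential in the sum of reciprocal widths. Hanin \cite{hanin} treated gradients. Hanin and Nica \cite{haninnica} replaced the ReLU gates by independent coins and proved a log-normal limit. We use this symmetrization and this martingale throughout, with the tie-breaking convention of \cite{bbc}. The fluctuation estimates in these papers depend on moments of the normalized matrix entries. They do not determine the depth limit at constant fan-in, where the normalized fourth moment of a pruned entry is of order $n/k$.

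For sparse nets, Lee et al.~\cite{lee} and Hayou et al.~\cite{hayou} relate pruning at initialization to signal propagation. Evci et al.~\cite{evci} and Dey et al.~\cite{dey} derive variance corrections, and Price and Tanner \cite{price} bound the expected growth of curve lengths. These analyses use expectations, experiments, or limits in which the fan-in diverges. Golubeva et al.~\cite{golubeva} study the trade between width and connectivity at a fixed parameter count, and explain it by a kernel computation for one hidden layer. To our knowledge, neither a critical fan-in for (Q1) nor matching bounds for (Q2) have been proved before.

Our thresholds have classical counterparts on trees. There they are the conditions of Kahane and Peyri\`ere \cite{kp} for a multiplicative cascade to be nondegenerate and to have moments; see also Durrett and Liggett \cite{dl}. Cook and Derrida \cite{cook} used directed polymers on trees to predict Lyapunov exponents of large sparse random matrices. A net of width $n$ resembles a tree for only $O(\log n)$ layers, so (Q2) mostly concerns depths that the tree theory does not reach. Similar families of time scales appear in population models with heavy-tailed offspring \cite{schweinsberg} and in noisy travelling waves \cite{birzu}.

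Several tools in our proofs come from this literature. These include size-biasing along a path \cite{lpp}, fractional moments on blocks and their relation to overlaps \cite{comets,lacoin}, and linearizing a transform along a random walk \cite{dl}. We also use a search for unusually heavy paths, as in \cite{maze}.

\section{Results}

We begin with informal statements and the mechanism behind them. Precise versions are in \S\ref{S:formal}. Each weight is a multiple of an independent copy of a symmetric random variable $\xi$ of variance one. The two thresholds are
\begin{equation}\label{E:thresholds}
k_1=2\exp\big(\E[\xi^2\log\xi^2]\big),\qquad k_2=2\,\E[\xi^4].
\end{equation}
Jensen's inequality gives $2\le k_1\le k_2$. We write $M_\ell$ for the squared length of layer $\ell$ divided by its expectation. A net of depth $L$ is \emph{stable} if $M_L\in[1/2,2]$ with probability at least $1/2$.

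\subsection{Q1 for Arbitrary Wirings: The Critical Fan-In}

\begin{theorem}[Critical fan-in (informal)]
If $k<k_1$, then under any wiring a neuron at depth $\ell$ is typically smaller than its root mean square by a factor exponential in $\ell$. If $k>k_1$, then in a sufficiently wide, randomly wired net, a neuron has its predicted size with probability bounded below independently of depth.
\end{theorem}

The mean square of a neuron is a sum over paths to the input. An edge entering an active neuron multiplies the contribution of a path by $2\xi^2/k$. If we select a path in proportion to its contribution, the logarithms of these factors form a random walk $S_j$ with drift $\log(k_1/k)$. When the drift is positive, the mean is supplied by exponentially large contributions, which are present only with exponentially small probability.

\subsection{Q2 for Arbitrary Wirings: The Effect of Width}

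\begin{theorem}[Greatest stable depth (informal)]
Among nets of width at most $n$ and fan-in at most $k\ne k_1$, the greatest stable depth has the order given in Table \ref{T:table}. Here $\theta\in(0,1)$ solves $\E[\xi^2(2\xi^2/k)^\theta]=1$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
&&&$k<k_1$&$k_1<k<k_2$&$k_1<k=k_2$&$k>k_2$\\
Weights&$k_1$&$k_2$&$\log n$&$n^\theta$&$n/\log n$&$n$\\
\midrule
Gaussian&$4.148\ldots$&$6$&$k\le4$&$k=5$&$k=6$&$k\ge7$\\
Uniform&$3.080\ldots$&$3.6$&$k\le3$&none&none&$k\ge4$\\
Random signs&$2$&$2$&$k=1$&none&none&$k\ge3$\\
\bottomrule
\end{tabular}
\caption{The four regimes, their depth scales, and the integer fan-ins in each. For Gaussian weights and $k=5$, the exponent solves $(4/5)^\theta\,\Gamma(\theta+\frac32)=\Gamma(\frac32)$, so $\theta\approx0.45$.}
\label{T:table}
\end{table}

A typical neuron holds a share $1/n$ of the squared length of its layer. To affect the whole layer, a path must gain a factor $n$, which means that $S_j$ must climb by $\log n$. Against a negative drift, such a climb occurs about once every $n^\theta$ layers. For $k>k_2$ this is so rare that the accumulation of small fluctuations, which takes about $n$ layers, comes first. At $k=k_2$, climbs of all heights up to $\log n$ contribute equally.

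In the logarithmic regime we also find the constant: the limit is $(1+o(1))\log n/\log(k_1/k)$. For Gaussian weights and $k=2$ this is about $0.95\log_2n$. A large butterfly network with a ReLU at each stage therefore loses stability before completing its $\log_2n$ stages.

\subsection{Small Fan-In: Concentration on One Neuron}

One could try to offset the decay of $M_\ell$ by inflating the variance, or by dividing each layer by its length. By homogeneity, both operations multiply each layer by a positive scalar. The next phenomenon is unaffected by them.

\begin{theorem}[Dominant neurons (informal)]
In a randomly wired net with $k<k_2$ and $k\ne k_1$, the depth in Table \ref{T:table} is also the order of the first depth at which one neuron holds a constant share of the squared length of its layer.
\end{theorem}

\subsection{Moderate Fan-In: The Price of Sparsity}

\begin{theorem}[Log-normal lengths (informal)]
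If each neuron chooses $k>k_2$ inputs at random and $L$ is proportional to $n$, then $\log M_L$ is asymptotically normal with variance
\[\frac{5k-6+k_2}{k-k_2}\cdot\frac Ln.\]
\end{theorem}

For Gaussian weights the variance is $\frac{5k}{k-6}\frac Ln$, compared with $5L/n$ in a dense net \cite{haninnica}. Sparsity thus reduces the effective width from $n$ to $n(1-6/k)$. With $P=nk$ weights per layer the variance is $\frac{5k^2}{k-6}\frac LP$. Its minimum is $120L/P$, attained at $k=12$, while a dense net with the same budget has variance $5L/\sqrt P$.

\subsection{Expander Architectures}

The wiring need not be random. Proposition \ref{P:expander} shows that a large enough spectral gap in each layer also gives stable depth of order $n$. For all three distributions in Table \ref{T:table}, it applies to bipartite Ramanujan graphs of degree at least $23$. Infinite families of these exist in every such degree \cite{mss}.

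\section{Notation}

Fix a symmetric random variable $\xi$ with $\E\xi^2=1$ and $\E\xi^8<\infty$, and let $\xi^\ell_{vu}$ be independent copies of it. A net has widths $n_0,\dots,n_L$ and weight matrices $W^\ell\in\R^{n_\ell\times n_{\ell-1}}$. Fix an input $x$ and a direction $a$ in $\R^{n_0}$, and set
\[h^0=x,\quad h^\ell=G^\ell W^\ell h^{\ell-1},\qquad\quad g^0=a,\quad g^\ell=G^\ell W^\ell g^{\ell-1}.\]
The matrix $G^\ell$ is diagonal. Its $v$th entry is $1$ if $(W^\ell h^{\ell-1})_v>0$, is $0$ if this number is negative, and is an independent fair bit if it vanishes. Thus $h^\ell$ is the vector of ReLU activations, and $g^\ell$ is its chain-rule derivative in the direction $a$. Taking $a=x$ gives $g^\ell=h^\ell$, so we state all results for $g^\ell$. We assume $\E\norm{g^L}^2>0$ and put
\[M_\ell=\norm{g^\ell}^2\big/\,\E\norm{g^\ell}^2 .\]

\begin{definition}[Sparse nets]\label{D:sparse}
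Let $k\ge1$ be an integer. A \emph{$k$-sparse net of width $n$} has $n_1,\dots,n_L\le n$ and $W^\ell_{vu}=\sigma^\ell_{vu}\xi^\ell_{vu}$. The numbers $\sigma^\ell_{vu}\ge0$ are deterministic, and at most $k$ in each row are nonzero. They are otherwise arbitrary, as are $n_0$, $x$ and $a$.
\end{definition}

\begin{definition}[Randomly wired nets]\label{D:random}
A \emph{randomly wired net} of width $n\ge k$ has $n_0=\dots=n_L=n$ and $W^\ell_{vu}=\sqrt{2/k}\,b^\ell_{vu}\xi^\ell_{vu}$. The rows of the masks $b^\ell$ are i.i.d., independent of the $\xi^\ell_{vu}$, and of one of two types:
\begin{itemize}
\item[(F)] fixed fan-in: the indicator of a uniformly random set of $k$ indices;
\item[(P)] independent pruning: i.i.d.\ Bernoulli$(k/n)$ entries, for any real $k>0$.
\end{itemize}
We require $\norm a^2=n$ and $\frac1n\sum_ua_u^6\le A$ for a constant $A\ge1$. Probabilities and expectations include the masks.
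\end{definition}

Throughout, $n\ge2$. Positive constants $c,C$ depend only on $k$, $A$ and the law of $\xi$, and may change between lines. Let $S_j$ be the random walk started at $0$ whose steps have the law
\[\E f(S_1)=\E\big[\xi^2f\big(\log(2\xi^2/k)\big)\big],\qquad\text{and let}\quad\Lambda(\eta)=\E e^{\eta S_1}.\]
The function $\Lambda$ is convex and finite on $(-1,3]$, with
\[\Lambda(0)=1,\qquad\Lambda'(0)=\log(k_1/k),\qquad\Lambda(1)=k_2/k.\]
Hence for $k_1<k\le k_2$ there is a unique $\theta\in(0,1]$ with $\Lambda(\theta)=1$, and $\theta=1$ exactly when $k=k_2$. For $k>k_1$ define
\[D(n)=\begin{cases}n^\theta,&k<k_2,\\ n/\log n,&k=k_2,\\ n,&k>k_2.\end{cases}\]

\section{Formal statements}\label{S:formal}

The first two theorems answer (Q1) and (Q2) on either side of $k_1$.

\begin{theorem}\label{T:sub}
Let $k<k_1$, put $L_*=\log n/\log(k_1/k)$, and fix $\eps\in(0,1)$.
\begin{itemize}
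\item[(i)] There is $p\in(0,1)$, depending only on $k$ and the law of $\xi$, such that every neuron of every $k$-sparse or randomly wired net satisfies
\[\E|g^\ell_v|^{2p}\le e^{-c\ell}\big(\E|g^\ell_v|^2\big)^p.\]
Moreover, $M_L\to0$ in probability as $n\to\infty$, uniformly over such nets with $L\ge(1+\eps)L_*$.
\item[(ii)] For randomly wired nets with $L\le(1-\eps)L_*$, both $\max_{\ell\le L}|M_\ell-1|$ and $\max_{1\le\ell\le L}\norm{g^\ell}_\infty^2/n$ tend to $0$ in probability.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T:super}
Let $k>k_1$.
\begin{itemize}
\item[(i)] Every $k$-sparse or randomly wired net of width $n$ satisfies
\[\E\sqrt{M_L}\le C\exp\big(-cL/D(n)\big).\]
\item[(ii)] In a randomly wired net, for every $\eps\in(0,1]$,
\[\P\Big(\max_{\ell\le L}|M_\ell-1|>\eps\ \text{ or }\max_{1\le\ell\le L}\norm{g^\ell}_\infty^2>\eps n\Big)\le\frac{CL}{\eps^2D(n)}.\]
Moreover, $\P(|g^L_v|\ge1/2)\ge c$ for every $v$ whenever $1\le L\le cD(n)$.
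\end{itemize}
\end{theorem}

Recall that stability means $\P(1/2\le M_L\le2)\ge1/2$.

\begin{corollary}[Optimal depth and size]\label{C:opt}
As $n\to\infty$, the greatest depth of a stable $k$-sparse net of width $n$ is $(1+o(1))L_*$ if $k<k_1$, and $\Theta(D(n))$ if $k>k_1$. Whatever its fan-in, a stable net of depth $L$ as in Definition \ref{D:sparse} has at least $L^2/9$ weights, and it has $\Omega(L^3)$ weights if it is dense. For any fixed integer $k>k_2$ there are stable $k$-sparse nets with $O(L^2)$ weights.
\end{corollary}

The next two theorems describe how stability is lost on either side of $k_2$.

\begin{theorem}\label{T:heavy}
In a randomly wired net with $k<k_2$, for every $\delta\in(0,1)$,
\[\P\Big(\norm{g^\ell}_\infty^2\ge\delta\norm{g^\ell}^2>0\text{ for some }\ell\le L\Big)\ge1-C\delta-\P(M_L\ge1/2).\]
\end{theorem}

\begin{theorem}\label{T:lognormal}
Consider randomly wired nets with $k>k_2$, and let $n\to\infty$ with $L/n\to t\in(0,\infty)$. Then $M_L$ converges in law to $\exp\big(N(-\beta t/2,\beta t)\big)$, where
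\[\beta=\frac{5k-6+k_2}{k-k_2}\ \text{ in case (F)},\qquad\beta=\frac{5k+k_2}{k-k_2}\ \text{ in case (P)}.\]
\end{theorem}

We close with deterministic wirings.

\begin{proposition}\label{P:expander}
Let all widths equal $n$, and let $a$ be as in Definition \ref{D:random}. Suppose each layer is a $k$-regular bipartite graph whose biadjacency matrix has second singular value at most $\lambda k$. Give every edge variance $2/k$, and put $\bar k=\max(6,k_2)$. If $\bar k\lambda^2<1$, then
\[\Var M_L\le\exp\Big[\Big(A+\frac{\bar k}{1-\bar k\lambda^2}\Big)\frac Ln\Big]-1 .\]
\end{proposition}

\section{Conclusion}

The depth that a sparse ReLU net supports at initialization is governed by two constants of its weight distribution. Below the first, width buys only logarithmically many layers. Above the second, constant fan-in is as good as full connectivity up to a constant factor. Between them, rare heavy paths set the limit. We have not determined the depth at the boundary value $k=k_1$, which includes random signs with fan-in two. It would also be useful to treat masks that depend on the weights or the data, dependent weights such as sparse orthogonal layers, and sparse residual blocks.

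\begin{thebibliography}{99}\small
\bibitem{maze} E. Arias-Castro, E. Cand\`es, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.}, 2008.
\bibitem{bbc} P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. \emph{NeurIPS}, 2021.
\bibitem{billingsley} P. Billingsley. \emph{Convergence of Probability Measures}, 2nd ed. Wiley, 1999.
\bibitem{birzu} G. Birzu, O. Hallatschek, K. Korolev. Fluctuations uncover a distinct class of traveling waves. \emph{PNAS}, 2018.
\bibitem{comets} F. Comets. \emph{Directed Polymers in Random Environments}. Springer, 2017.
\bibitem{cook} J. Cook, B. Derrida. Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights. \emph{J. Stat. Phys.}, 1990.
\bibitem{dey} N. Dey, S. Bergsma, J. Hestness. Sparse maximal update parameterization: a holistic approach to sparse training dynamics. \emph{NeurIPS}, 2024.
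\bibitem{dl} R. Durrett, T. Liggett. Fixed points of the smoothing transformation. \emph{Z. Wahrsch. Verw. Gebiete}, 1983.
\bibitem{evci} U. Evci, Y. Ioannou, C. Keskin, Y. Dauphin. Gradient flow in sparse neural networks and how lottery tickets win. \emph{AAAI}, 2022.
\bibitem{golubeva} A. Golubeva, B. Neyshabur, G. Gur-Ari. Are wider nets better given the same number of parameters? \emph{ICLR}, 2021.
\bibitem{hanin} B. Hanin. Which neural net architectures give rise to exploding and vanishing gradients? \emph{NeurIPS}, 2018.
\bibitem{haninnica} B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.}, 2020.
\bibitem{haninrolnick} B. Hanin, D. Rolnick. How to start training: the effect of initialization and architecture. \emph{NeurIPS}, 2018.
\bibitem{hayou} S. Hayou, J.-F. Ton, A. Doucet, Y. W. Teh. Robust pruning at initialization. \emph{ICLR}, 2021.
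\bibitem{he} K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. \emph{ICCV}, 2015.
\bibitem{iglehart} D. Iglehart. Extreme values in the GI/G/1 queue. \emph{Ann. Math. Statist.}, 1972.
\bibitem{kp} J.-P. Kahane, J. Peyri\`ere. Sur certaines martingales de Benoit Mandelbrot. \emph{Adv. Math.}, 1976.
\bibitem{lacoin} H. Lacoin. New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$. \emph{Comm. Math. Phys.}, 2010.
\bibitem{lasby} M. Lasby, A. Golubeva, U. Evci, M. Nica, Y. Ioannou. Dynamic sparse training with structured sparsity. \emph{ICLR}, 2024.
\bibitem{lee} N. Lee, T. Ajanthan, S. Gould, P. Torr. A signal propagation perspective for pruning neural networks at initialization. \emph{ICLR}, 2020.
\bibitem{lorden} G. Lorden. On excess over the boundary. \emph{Ann. Math. Statist.}, 1970.
\bibitem{lpp} R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Ann. Probab.}, 1995.
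\bibitem{mss} A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. \emph{Ann. Math.}, 2015.
\bibitem{mocanu} D. Mocanu et al. Scalable training of artificial neural networks with adaptive sparse connectivity inspired by network science. \emph{Nature Communications}, 2018.
\bibitem{prabhu} A. Prabhu, G. Varma, A. Namboodiri. Deep expander networks: efficient deep networks from graph theory. \emph{ECCV}, 2018.
\bibitem{price} I. Price, J. Tanner. Trajectory growth lower bounds for random sparse deep ReLU networks. arXiv:1911.10651, 2019.
\bibitem{schweinsberg} J. Schweinsberg. Coalescent processes obtained from supercritical Galton--Watson processes. \emph{Stochastic Process. Appl.}, 2003.
\bibitem{umuroglu} Y. Umuroglu, Y. Akhauri, N. Fraser, M. Blott. LogicNets: co-designed neural networks and circuits for extreme-throughput applications. \emph{FPL}, 2020.
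\end{thebibliography}

\appendix

\section{Two Preliminary Lemmas}

The first lemma is the symmetrization of \cite{haninrolnick,haninnica}, which does not need dense layers.

\begin{lemma}\label{L:gates}
Replace the $G^\ell$ by diagonal matrices $B^\ell$ of fair bits, independent of each other and of the weights. This does not change the joint law of the $|g^\ell_v|$.
\end{lemma}
\begin{proof}
Condition on the first $\ell-1$ layers, and let $w$ be row $v$ of $W^\ell$. Negating $w$ and complementing its tie-breaking bit preserves their law. It fixes $|w\cdot g^{\ell-1}|$ and complements $G^\ell_{vv}$. So $G^\ell_{vv}$ is a fair bit independent of $|w\cdot g^{\ell-1}|$. Different rows are independent, and the law of $|w\cdot g^{\ell-1}|$ depends only on the absolute values of the entries of $g^{\ell-1}$. In both models, therefore, the vectors of absolute values form Markov chains with the same transitions.
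\end{proof}

All our claims concern absolute values, so from now on $g^\ell=B^\ell W^\ell g^{\ell-1}$. Let $\F_\ell$ be generated by the first $\ell$ layers. In a randomly wired net, the entries of $g^{\ell+1}$ are i.i.d.\ given $\F_\ell$, with second moment $\norm{g^\ell}^2/n$. In that case $M_\ell=\norm{g^\ell}^2/n$ is a martingale with $M_0=1$.

The second lemma collects classical estimates on random walks (compare \cite{iglehart}).

\begin{lemma}\label{L:walk}
Let $k_1<k\le k_2$, $H>0$ and $m\ge1$. Then
\begin{itemize}
\item[(a)] $\P\big(\max_{j\le C(1+H)}S_j\ge H\big)\ge ce^{-\theta H}$;
\item[(b)] $\P\big(S_j-S_i<H\text{ for all }0\le i<j\le m\big)\le Ce^{\theta H}/m$;
\item[(c)] $\sum_{j\ge0}\E\min(1,e^{S_j}/n)\le C/D(n)$.
\end{itemize}
Part (c) also holds for $k>k_2$.
\end{lemma}
\begin{proof}
Let $\widetilde\P$ be the law of the walk with each step reweighted by $e^{\theta S_1}$. Its steps have mean $\mu=\Lambda'(\theta)>0$ and finite variance. Let $\tau$ be the first time that $S_j>H$. Lorden's inequality \cite{lorden} states that
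\[\widetilde\E[S_\tau-H]\le r:=\widetilde\E[(S_1^+)^2]/\mu.\]
Wald's identity then gives $\widetilde\E\tau\le(H+r)/\mu$. If an event $E\subseteq\{\tau<\infty\}$ is determined at time $\tau$ and $\widetilde\P(E)\ge q>0$, then Markov's inequality for the overshoot yields
\begin{equation}\label{E:tilt}
\P(E)=\widetilde\E[e^{-\theta S_\tau};E]\ge\tfrac q2\,e^{-\theta(H+2r/q)} .
\end{equation}
Taking $E=\{\tau\le2(H+r)/\mu\}$ and $q=1/2$ proves (a).

For (b), let $\nu$ be the first $j\ge1$ with $S_j\le0$. Since $\Lambda(\theta/2)<1$, we have $\E\nu\le\sum_{j\ge0}\Lambda(\theta/2)^j<\infty$. A walk with positive drift stays positive forever with positive probability. So \eqref{E:tilt} applies to $\{\tau<\nu\}$ with $q=\widetilde\P(\nu=\infty)$, and gives $\P(\tau<\nu)\ge ce^{-\theta H}$. Restart the walk at time $\nu$ and repeat, obtaining i.i.d.\ cycles. The index of the first cycle that climbs by more than $H$ has mean at most $Ce^{\theta H}$. By Wald's identity, the time at which that cycle ends also has mean at most $Ce^{\theta H}$. Markov's inequality proves (b).

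For (c), the maximal inequality for the martingale $e^{\theta S_j}$ shows that the walk visits $[i,i+1)$ with probability at most $\min(1,e^{-\theta i})$. Given that it does, its expected number of visits is at most $\sum_j\P(S_j\ge-1)\le e^{\theta/2}\sum_j\Lambda(\theta/2)^j$. The sum in (c) is therefore at most
\[C\sum_{i\in\mathbb Z}\min(1,e^{i+1}/n)\min(1,e^{-\theta i}).\]
This is $O(n^{-\theta})$ for $\theta<1$ and $O(\log n/n)$ for $\theta=1$. For $k>k_2$, the sum in (c) is at most $n^{-1}\sum_j(k_2/k)^j$.
\end{proof}

\section{Proof of Theorems \ref{T:sub}(i) and \ref{T:super}(i)}

We compare $M_L$ with the total mass of a process that runs from the output to the input. In this direction, bounded fan-in limits how finely mass can split, and bounded width limits how thinly it can spread.

\subsection*{The mass process}

Put $m^\ell_v=\E|g^\ell_v|^2$. Discard the neurons with $m^\ell_v=0$, which vanish almost surely. Define
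\[T^\ell_{vu}=B^\ell_{vv}(W^\ell_{vu})^2\,m^{\ell-1}_u/m^\ell_v .\]
Since $m_v^\ell=\frac12\sum_u\E[(W^\ell_{vu})^2]m_u^{\ell-1}$, we have $\E[\sum_uT^\ell_{vu}\mid B^\ell]=2B^\ell_{vv}$. Start from the probability vector $y^0$ proportional to $m^L$, and set
\[y^{j+1}_u=\sum_vy^j_v\,T^{L-j}_{vu},\qquad Z_j=\sum_vy^j_v .\]
Then $Z_j$ is a nonnegative martingale with $Z_0=1$. For $j<L$ the vector $y^j$ has at most $n$ entries.

Expand each $g^L_v$ as a sum over paths. Averaging over the signs of the weights removes all products of two different paths from $|g^L_v|^2$. The ratios of the $m^\ell_v$ telescope along each path. Hence $Z_L$ is the conditional expectation of $M_L$ given the bits and the absolute values of the weights. By Jensen's inequality,
\begin{equation}\label{E:jensen}
\E M_L^p\le\E Z_L^p,\qquad0<p\le1 .
\end{equation}
The same argument bounds $\E(|g^L_v|^2/m^L_v)^p$ if $y^0$ is instead the unit mass at $v$.

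We record three facts about this process.

\emph{Splitting.} If $f$ is convex on $[0,\infty)$ and $f(0)=0$, then
\begin{equation}\label{E:split}
\sum_u\E f(T^\ell_{vu})\ge\frac k2\,\E f(2\xi^2/k)=\E\big[e^{-S_1}f(e^{S_1})\big].
\end{equation}
Indeed, $F(\pi)=\frac12\E f(2\xi^2\pi)$ is convex and $F(0)=0$. In a $k$-sparse net the left side is $\sum_uF(\pi_u)$ for a probability vector $\pi$ with at most $k$ nonzero entries. In a randomly wired net it is $\frac kn\sum_uF(m^{\ell-1}_u/k)$, where the $m_u^{\ell-1}$ sum to $n$. Both expressions are at least $kF(1/k)$.

\emph{Loss in one step.} For $|s|\le1$ we have $\frac12(\sqrt{1+s}+\sqrt{1-s})\le1-s^2/8$. Given $y^j\neq0$, average first over the next layer's weights, using Jensen's inequality. Then average over the random signs $2B_{vv}-1$. This gives
\begin{equation}\label{E:step}
\E\big[\sqrt{Z_{j+1}}\mid y^j\big]\le\E\Big[\Big(Z_j+\sum_v(2B_{vv}-1)y^j_v\Big)^{1/2}\Bigm|y^j\Big]\le\sqrt{Z_j}\Big(1-\frac{\norm{y^j}^2}{8Z_j^2}\Big).
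\end{equation}

\emph{Blocks.} Suppose that $\E\sqrt{Z_m}\le1-\Delta$ whenever the process runs through $m$ consecutive layers from any deterministic probability vector. Conditioning at the start of each block and using linearity in the initial mass, we obtain
\begin{equation}\label{E:blocks}
\E\sqrt{Z_L}\le(1-\Delta)^{\lfloor L/m\rfloor}\le e^{1-\Delta L/m}.
\end{equation}

\subsection*{The case $k>k_2$}

Cauchy--Schwarz gives $\norm{y^j}^2\ge Z_j^2/n_{L-j}$. So \eqref{E:jensen} and \eqref{E:step} imply, for any fan-in,
\begin{equation}\label{E:universal}
\E\sqrt{M_L}\le\exp\Big(-\frac18\sum_{\ell=1}^L\frac1{n_\ell}\Big)\le e^{-L/(8n)}.
\end{equation}

\subsection*{The case $k<k_1$}

Let $p=1-\eta\in(0,1)$. Apply \eqref{E:split} to $f(s)=-s^p$ to get $\sum_u\E(T^\ell_{vu})^p\le\Lambda(-\eta)$. Since $s^p$ is subadditive,
\[\E Z_L^p\le\Lambda(-\eta)^L\sum_v(y^0_v)^p .\]
Write $\gamma=\log(k_1/k)>0$, and choose $\eta$ so small that $\log\Lambda(-\eta)\le-\eta\gamma/(1+\eps/2)$. Starting from a unit mass, with $\eps=1/2$, proves the claim about single neurons. In general $\sum_v(y_v^0)^p\le n^\eta$. For $L\ge(1+\eps)L_*$ it follows that $\E M_L^p\le n^{-\eta\eps/(2+\eps)}$. This proves Theorem \ref{T:sub}(i).

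\subsection*{The case $k_1<k<k_2$}

Consider a block of $m$ layers. We exhibit an unlikely event that supplies most of $\E Z_m$. Give an edge $(v,u)$ the score $\chi_{vu}=2B_{vv}\xi_{vu}^2/k$ if it is present, meaning $\sigma_{vu}>0$ or $b_{vu}=1$. Give it score $0$ otherwise. The score of a path is the product of its edge scores. For $t>1$, let $E$ be the event that some path within the block, of any length, has score at least $t$.

We have $\sum_u\E\chi_{vu}^{1+\theta}\le\Lambda(\theta)=1$. Fix a neuron, and sum the $(1+\theta)$th powers of the scores of the paths that descend $j$ layers from it. As a function of $j$, this is a nonnegative supermartingale started at $1$. The maximal inequality and a union bound over at most $nm$ neurons give
\[\P(E)\le nm\,t^{-1-\theta}.\]

Next, $Z_m$ is a sum of nonnegative terms, one for each path through the whole block, and their means add to $1$. Reweight the probability measure by one such term of positive mean. Under the new measure, all edges of that path are present and all its bits equal $1$. Its variables $\xi$ are independent, each with its law reweighted by $\xi^2$. The logarithms of its edge scores are thus distributed as the steps of $S$. On $E^c$, no segment of the path has score $t$ or more. Summing over paths and using Lemma \ref{L:walk}(b),
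\[\E[Z_m;E^c]\le C_0t^\theta/m,\]
where we may assume $C_0\ge1$. By Cauchy--Schwarz,
\[\E\sqrt{Z_m}\le\P(E)^{1/2}+\E[Z_m;E^c]^{1/2}.\]
Take $t=272C_0n$ and $m=\lceil16C_0t^\theta\rceil\le17C_0t^\theta$. Each term on the right is then at most $1/4$. Since $m\le Cn^\theta$, the claim follows from \eqref{E:jensen} and \eqref{E:blocks}.

\subsection*{The case $k_1<k=k_2$}

Here we show that every wiring places substantial mass on each of about $\log n$ scales. Consider a block of $m$ layers. For $j<m$ and $t>0$ put
\[\Phi_j(t)=\E\sum_v(y^j_v-t)_+ .\]
There are at most $n$ entries and $\E Z_j=1$, so $\Phi_j(t)\ge1-nt$. The function $(s-t)_+$ is superadditive on $[0,\infty)$. Combining this with \eqref{E:split} for $f(s)=(y^j_vs-t)_+$ gives
\[\Phi_{j+1}(t)\ge\E\sum_{v,u}(y^j_vT_{vu}-t)_+\ge\E\,\Phi_j(te^{-S_1}).\]
These two inequalities imply
\begin{equation}\label{E:profile}
\Phi_j(t)\ge\tfrac12\,\P\Big(\max_{0\le i\le j}S_i\ge\log(2nt)\Big).
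\end{equation}
Indeed, if $2nt\le1$ the first inequality suffices. If $2nt>1$, the claim is trivial for $j=0$, and it passes from $j$ to $j+1$ by the second inequality and conditioning on $S_1$.

Let $\delta=n^{-1/2}$ and $\varphi(s)=2\int_0^\delta(s-t)_+\,dt$, so that $\varphi(s)\le\min(s^2,2\delta s)$. Choose $m=2\lceil C_1\log n\rceil$ with $C_1$ large. Lemma \ref{L:walk}(a), with $\theta=1$, and \eqref{E:profile} give $\Phi_j(t)\ge c/(nt)$ for $m/2\le j<m$ and $1/n\le t\le\delta$. Therefore
\begin{equation}\label{E:philower}
\sum_{j<m}\E\sum_v\varphi(y^j_v)=2\sum_{j<m}\int_0^\delta\Phi_j(t)\,dt\ge\frac{cm\log n}n .
\end{equation}

Now let $\Delta=1-\E\sqrt{Z_m}$. Summing \eqref{E:step} gives
\[\sum_{j<m}\E\big[\norm{y^j}^2;Z_j\le4\big]\le64\Delta.\]
Also, since $\E\sqrt{Z_j}$ is nonincreasing,
\[\E[Z_j;Z_j>4]\le4\,\E\big(\sqrt{Z_j}-1\big)^2=8\big(1-\E\sqrt{Z_j}\big)\le8\Delta .\]
Use $\varphi(s)\le s^2$ when $Z_j\le4$ and $\varphi(s)\le2\delta s$ otherwise. The left side of \eqref{E:philower} is then at most $(64+16\delta m)\Delta\le C\Delta$. Hence $\Delta/m\ge c\log n/n$ for every block and every initial vector. Equations \eqref{E:jensen} and \eqref{E:blocks} complete the proof of Theorem \ref{T:super}(i).\qed

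\section{Proof of Theorems \ref{T:sub}(ii) and \ref{T:super}(ii)}

For $k<k_2$ the fourth moments of the activations grow exponentially, so we work with a truncated fourth moment. Put $\rho(z)=\cos z-1+z^2/2$, which satisfies
\[c\min(z^2,z^4)\le\rho(z)\le\min(z^2,z^4).\]
Let $\tau$ be the first $\ell$ with $M_\ell>2$, and for $s>0$ define
\[r_\ell(s)=\frac1{ns^2}\,\E\Big[\sum_v\rho(sg^\ell_v);\ \tau\ge\ell\Big].\]

\begin{lemma}\label{L:fourier}
In a randomly wired net, $r_\ell(s)\le(A+2)\sum_{j=0}^\ell\E\min(1,s^2e^{S_j})$.
\end{lemma}
\begin{proof}
Condition on $\F_\ell$ and fix a neuron $v$ of layer $\ell+1$. Put $\zeta_u=sW^{\ell+1}_{vu}g^\ell_u$ and $\psi_u=1-\cos\zeta_u$. Averaging over the signs of the weights turns $\rho(\sum_u\zeta_u)$ into $\sum_u\rho(\zeta_u)+R$, where
\[R=\prod_u(1-\psi_u)-1+\sum_u\psi_u=\sum_u\psi_u\Big(1-\prod_{u'<u}(1-\psi_{u'})\Big).\]
Since $\psi_u\ge0$ and $|1-\psi_u|\le1$, the last bracket is at most $\min(2,\sum_{u'<u}\psi_{u'})$. We also have $\psi_u\le\zeta_u^2/2$. For both types of mask, $\E W_{vu}^2=2/n$ and $\E[W_{vu}^2W_{vu'}^2]\le4/n^2$ when $u\ne u'$. Hence
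\[\E[R\mid\F_\ell]\le\min\big(2s^2M_\ell,\ s^4M_\ell^2/2\big).\]
On $\{\tau>\ell\}$ this is at most $4\min(s^2,s^4)$. The bit at $v$ contributes a factor $1/2$, and each edge is present with probability $k/n$. So on this event
\[\E\big[\rho(sg^{\ell+1}_v)\mid\F_\ell\big]\le\frac k{2n}\sum_u\E_\xi\,\rho\big(s\sqrt{2\xi^2/k}\;g^\ell_u\big)+2\min(s^2,s^4).\]
Take expectations over $\{\tau>\ell\}\subseteq\{\tau\ge\ell\}$ and divide by $s^2$. By the definition of $S_1$,
\[r_{\ell+1}(s)\le\E\,r_\ell(se^{S_1/2})+2\min(1,s^2).\]
The assumptions on $a$ give $r_0(s)\le A\min(1,s^2)$, and iteration proves the lemma.
\end{proof}

Let $X^\ell_v=\one_{\{\tau\ge\ell\}}|g^\ell_v|^2/n$. Lemma \ref{L:fourier} with $s=n^{-1/2}$ gives
\begin{equation}\label{E:Gamma}
\Gamma:=\sum_{\ell=1}^L\sum_v\E\min\big(X^\ell_v,(X^\ell_v)^2\big)\le CL\sum_{j=0}^L\E\min(1,e^{S_j}/n).
\end{equation}
Since $\{\tau\ge\ell\}\in\F_{\ell-1}$, the martingale $M_{\ell\wedge\tau}-1$ has increments $\sum_v(X^\ell_v-\E[X^\ell_v\mid\F_{\ell-1}])$. Split each $X$ as $X\one_{\{X\le1\}}+X\one_{\{X>1\}}$ and center the two parts separately. This writes the martingale as a sum $N'+N''$ of two martingales. Conditional independence within layers gives $\E(N'_L)^2\le\Gamma$, and the triangle inequality gives $\E|N''_L|\le2\Gamma$.

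Let $0<\alpha\le1$. The first time that $|M_\ell-1|>\alpha$ is at most $\tau$. Doob's inequalities for $N'$ and $N''$ therefore bound the probability that this happens by time $L$ by $8\Gamma/\alpha^2$. If it does not happen, then $\tau>L$. Also, Markov's inequality bounds the probability that some $X^\ell_v$ exceeds $\alpha$ by $\Gamma/\alpha^2$. Thus
\begin{equation}\label{E:dev}
\P\Big(\max_{\ell\le L}|M_\ell-1|>\alpha\ \text{ or }\max_{1\le\ell\le L}\norm{g^\ell}_\infty^2>\alpha n\Big)\le9\Gamma/\alpha^2 .
\end{equation}

Suppose $k<k_1$, and let $\gamma=\log(k_1/k)$. Choose $\eta\in(0,1)$ with $0\le\log\Lambda(\eta)\le\eta\gamma/(1-\eps/2)$. Since $\min(1,z)\le z^\eta$, for $L\le(1-\eps)L_*$ we get
\[\Gamma\le CL(L+1)n^{-\eta}\Lambda(\eta)^L\le C(\log n)^2\,n^{-\eta\eps/(2-\eps)}\longrightarrow0 .\]
This proves Theorem \ref{T:sub}(ii).

Suppose $k>k_1$. Lemma \ref{L:walk}(c), \eqref{E:Gamma} and \eqref{E:dev} prove the first claim of Theorem \ref{T:super}(ii). For $1\le L\le cD(n)$ with $c$ small, that claim and exchangeability of the neurons give
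\[\E\big[|g^L_v|^2;\tau\ge L\big]=\E[M_L;\tau\ge L]\ge\tfrac34\,\P\Big(\max_{\ell\le L}|M_\ell-1|\le\tfrac14\Big)\ge\tfrac12 .\]
Choose $\eta\in(0,1)$ with $\Lambda(\eta)<1$. By Lemma \ref{L:fourier}, for $t\ge1$,
\[\E\big[|g_v^L|^2;\ |g_v^L|>t,\ \tau\ge L\big]\le Cr_L(1/t)\le Ct^{-2\eta}.\]
Hence $\frac12\le\frac14+t^2\,\P(|g^L_v|\ge\frac12)+Ct^{-2\eta}$. Taking $t$ to be a large constant proves the second claim.\qed

\section{Proof of Corollary \ref{C:opt}}

A stable net has $\E\sqrt{M_L}\ge2^{-3/2}$. The upper bounds on depth thus follow from Theorems \ref{T:sub}(i) and \ref{T:super}(i).

For the lower bounds, take masks of type (F) and $a\in\{\pm1\}^n$. Given the masks, every neuron has second moment $1$, so conditioning on them does not change the normalization of $M_L$. By part (ii) of the two theorems, $\P(|M_L-1|\le1/2)\ge1/2$ for large $n$ when $L\le(1-\eps)L_*$ or $L\le cD(n)$, respectively. Some realization of the masks is therefore a stable $k$-sparse net. For $k>k_2$ we may take $n=O(L)$, which uses $O(L^2)$ weights.

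Finally, \eqref{E:universal} shows that a stable net has $\sum_\ell1/n_\ell\le12\log2<9$. Here we may count only neurons that are not identically zero, and each of these has an incoming weight. Cauchy--Schwarz gives $\sum_\ell n_\ell\ge L^2/9$. Moreover, at most $L/4$ layers have width below $L/36$. So at least $L/2-1$ pairs of consecutive layers both have width at least $L/36$, and a dense net has $\Omega(L^3)$ weights.\qed

\section{Proof of Theorem \ref{T:heavy}}

Put $Q_\ell=\frac1n\sum_v|g^\ell_v|^4$, so that $Q_\ell/n\le M_\ell^2\le Q_\ell$. Let $\kappa_n=(n/k)^2\,\E[b_{vu}b_{vu'}]\le1$, where $u\ne u'$. Expanding the fourth power, and using conditional independence of the neurons, we find
\begin{align}
\E[Q_{\ell+1}\mid\F_\ell]&=\frac{k_2}kQ_\ell+6\kappa_n\Big(M_\ell^2-\frac{Q_\ell}n\Big),\label{E:Q}\\
\Var(M_{\ell+1}\mid\F_\ell)&=\frac1n\big(\E[Q_{\ell+1}\mid\F_\ell]-M_\ell^2\big).\label{E:var}
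\end{align}
In particular, the mean in \eqref{E:Q} lies between $(k_2/k)Q_\ell$ and $CQ_\ell$.

Let $K=\sum_ub_{vu}$. For both types of mask, $\E[K^7b_{vu}]\le C/n$. H\"older's inequality then gives $\E[|g_v^{\ell+1}|^8\mid\F_\ell]\le\frac Cn\sum_u|g^\ell_u|^8\le CnQ_\ell^2$. Conditional independence implies $\E[Q_{\ell+1}^2\mid\F_\ell]\le CQ_\ell^2$. Now use $\min(z,w)\ge z-z^2/w$ for $z\ge0$, $w>0$, together with $k_2/k>1$. For a large constant $H\ge1$ we obtain
\begin{equation}\label{E:growth}
\E\big[\min(Q_{\ell+1},HQ_\ell)\mid\F_\ell\big]\ge(k_2/k-C/H)\,Q_\ell\ge(1+c)Q_\ell .
\end{equation}
This also holds trivially when $Q_\ell=0$.

Let $\tau$ be the first $\ell$ with $Q_\ell>3\delta n$, and put $V_\ell=\min(Q_{\ell\wedge\tau},3H\delta n)$. For $\ell<\tau$ we have $V_\ell=Q_\ell$ and $V_{\ell+1}\ge\min(Q_{\ell+1},HQ_\ell)$. Summing \eqref{E:growth} gives
\[c\,\E\sum_{\ell<\tau\wedge L}Q_\ell\le\E V_L\le3H\delta n .\]
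By \eqref{E:var}, it follows that $\E(M_{\tau\wedge L}-1)^2\le C\delta$. So, outside an event of probability $C\delta+\P(M_L\ge1/2)$, we have both $|M_{\tau\wedge L}-1|<1/2$ and $M_L<1/2$. These force $\tau<L$ and $1/2<M_\tau<3/2$. Consequently
\[\frac{\norm{g^\tau}_\infty^2}{\norm{g^\tau}^2}\ge\frac{\sum_v|g^\tau_v|^4}{\norm{g^\tau}^4}=\frac{Q_\tau}{nM_\tau^2}\ge\delta,\]
as required.\qed

\section{Proof of Theorem \ref{T:lognormal}}

We use \eqref{E:Q} and \eqref{E:var}, which hold for every $k$. The limit $\kappa$ of $\kappa_n$ is $(k-1)/k$ in case (F) and $1$ in case (P). Put $\lambda=k_2/k<1$ and $q=6\kappa/(1-\lambda)$, so that $\beta=q-1$. Extend the net to infinite depth. Fix $R>1$ and let $\tau$ be the first $\ell$ with $M_\ell\notin[1/R,R]$. In this proof, constants may also depend on $R$.

\emph{A moment above the fourth.} Choose $p\in(2,3]$ and $\eps>0$ with $(1+\eps)\Lambda(p-1)<1$. Put $U_\ell=\frac1n\sum_v|g^\ell_v|^{2p}$. The absolute value of a sum of $K$ terms is at most the largest absolute value plus $K$ times the second largest. Hence
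\[\Big|\sum_u\zeta_u\Big|^{2p}\le(1+\eps)\sum_u|\zeta_u|^{2p}+CK^{2p}\sum_{u\ne u'}|\zeta_u|^p|\zeta_{u'}|^p .\]
Apply this with $\zeta_u=W^{\ell+1}_{vu}g^\ell_u$ and $K=\sum_ub_{vu}$. Since $\E[K^{2p}b_{vu}b_{vu'}]\le C/n^2$,
\[\E[U_{\ell+1}\mid\F_\ell]\le(1+\eps)\Lambda(p-1)\,U_\ell+C\Big(\frac1n\sum_u|g^\ell_u|^p\Big)^2 .\]
By H\"older's inequality, the last square is at most $M_\ell^{p/(p-1)}U_\ell^{(p-2)/(p-1)}$. The power of $U_\ell$ here is less than one. So on $\{\tau>\ell\}$ the right side is at most $(1-c)U_\ell+C$. As $U_0\le A$, we conclude that
\begin{equation}\label{E:U}
\sup_\ell\E[U_\ell;\tau\ge\ell]\le C .
\end{equation}
Given $\F_\ell$, both $M_{\ell+1}$ and $Q_{\ell+1}$ are averages of $n$ i.i.d.\ variables. The Marcinkiewicz--Zygmund inequality and \eqref{E:U} give
\begin{align}
\E\big[|M_{\ell+1}-M_\ell|^p;\tau>\ell\big]&\le Cn^{-p/2},\label{E:Mp}\\
\E\big[|Q_{\ell+1}-\E[Q_{\ell+1}\mid\F_\ell]|^{p/2};\tau>\ell\big]&\le Cn^{1-p/2}.\label{E:Qp}
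\end{align}

\emph{The conditional variance.} Since $q=\lambda q+6\kappa$, equation \eqref{E:Q} can be written
\begin{equation}\label{E:relax}
\E[Q_{\ell+1}\mid\F_\ell]-qM_\ell^2=\lambda(Q_\ell-qM_\ell^2)+6(\kappa_n-\kappa)M_\ell^2-6\kappa_nQ_\ell/n .
\end{equation}
Let $e_\ell=\E[|Q_\ell-qM_\ell^2|;\tau\ge\ell]$. Equations \eqref{E:U}--\eqref{E:relax} give $e_{\ell+1}\le\lambda e_\ell+o(1)$, uniformly in $\ell$. Thus $e_\ell\le C\lambda^\ell+o(1)$.

Define martingale differences by $\omega_{\ell+1}=M_{\ell+1}/M_\ell-1$ for $\ell<\tau$. For $\ell\ge\tau$, let $\omega_{\ell+1}=\pm\sqrt{\beta/n}$ with fresh random signs, which we add to the filtration. By \eqref{E:var}, \eqref{E:relax}, the bound on $e_\ell$, and \eqref{E:Mp}, for each fixed $s>0$,
\[\sum_{\ell\le ns}\E[\omega_\ell^2\mid\F_{\ell-1}]\to\beta s\ \text{ in }L^1,\qquad\sum_{\ell\le ns}\E|\omega_\ell|^p\to0 .\]

\emph{The limit.} These are the variance and Lyapunov conditions of the martingale functional central limit theorem \cite[Theorem 18.2]{billingsley}. So $\sum_{\ell\le ns}\omega_\ell$ converges as a process to $\sqrt\beta\,\mathsf B_s$, where $\mathsf B$ is standard Brownian motion. By Burkholder's inequality in $L^{p/2}$, the second condition also makes the partial sums of $\omega_\ell^2-\E[\omega_\ell^2\mid\F_{\ell-1}]$ tend to zero uniformly on bounded time intervals. It further gives $\max_{\ell\le ns}|\omega_\ell|\to0$ in probability. For $|\omega|\le1/2$ we have $|\log(1+\omega)-\omega+\omega^2/2|\le|\omega|^p$. Therefore, as processes,
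\[\prod_{\ell\le ns}(1+\omega_\ell)\ \Longrightarrow\ \exp\big(\sqrt\beta\,\mathsf B_s-\beta s/2\big).\]
The product equals $M_{\lfloor ns\rfloor}$ up to and including time $\tau$. Hence $\limsup_n\P(\tau\le L)$ is at most the probability that the limit process leaves $(1/R,R)$ by time $t+1$. This tends to zero as $R\to\infty$, which proves the theorem.\qed

\section{Proof of Proposition \ref{P:expander}}

Let $P$ be the biadjacency matrix of layer $\ell+1$ divided by $k$, and let $X_u=|g^\ell_u|^2$. Expanding the second and fourth powers gives
\[\E\big[|g^{\ell+1}_v|^2\mid\F_\ell\big]=(PX)_v,\qquad\E\big[|g^{\ell+1}_v|^4\mid\F_\ell\big]\le\bar k\,(PX)_v^2 .\]
Since $P$ is doubly stochastic, $M_\ell=\norm{g^\ell}^2/n$ is a martingale. Write $Q_\ell=\norm X^2/n$. Splitting $X$ into a constant vector and a vector of mean zero gives $\norm{PX}^2/n\le M_\ell^2+\lambda^2Q_\ell$. Using also conditional independence of the neurons,
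\[\E Q_{\ell+1}\le\bar k\,\E M_\ell^2+\bar k\lambda^2\,\E Q_\ell,\qquad\E M_{\ell+1}^2\le\E M_\ell^2+\tfrac1n\E Q_{\ell+1}.\]
The sequence $\E M_\ell^2$ is nondecreasing and starts at $1$, and $Q_0\le A$. The first inequality thus gives $\E Q_{\ell+1}\le\big(A+\bar k/(1-\bar k\lambda^2)\big)\E M_\ell^2$. Substituting into the second and iterating proves the proposition.\qed

\end{document}
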